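# SMOOTHING NONCONVEX FUNCTIONS OF TWO VARIABLES TOGETHER WITH THEIR LEGENDRE TRANSFORMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Three approximation theorems are proved for functions of two variables. First, every locally Lipschitz function which is Monge–Ampère in the sense of Fu is a limit of smooth functions whose gradient graphs converge in area. This answers Fu's approximation question in the plane; convergence in area can fail in every higher dimension. Second, on relatively compact subsets, every continuous saddle function is a uniform limit of smooth saddle functions. Third, if a saddle function is $C^1$ with injective gradient, the approximating gradients can be taken to be diffeomorphisms on such subsets. The functions and their Legendre transforms then converge simultaneously in $W^{2,q}$ and $W^{2,r}$, $1\le q,r<\infty$, whenever the limits belong locally to these spaces.

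**Introduction.** Ekeland's duality theory [8] attaches to a smooth function $f$ the graph of its gradient, which is a Lagrangian submanifold. Exchanging $x$ and $p$ on this submanifold gives the Legendre transform
$$\mathscr Lf(p)=\{p\cdot x-f(x)\mid f'(x)=p\}.$$
Convexity is not needed, but smoothness is. In convex analysis one passes freely between smooth and nonsmooth functions, because mollification preserves convexity. Without convexity, mollification may fold the gradient graph and create new branches of $\mathscr Lf$. It is therefore unclear whether the nonsmooth objects of the theory are limits of smooth objects of the same kind.

We show that in two variables they are. The nonsmooth counterpart of a gradient graph is a Lagrangian integral current, and the locally Lipschitz functions which possess one are Fu's Monge–Ampère functions. Fu asked whether they are all limits of smooth functions whose Hessian minors are locally bounded in $L^1$. Theorem 3.1 shows that in the plane they are, with no loss of area at all. Theorem 4.2 smooths continuous saddle functions, keeping the inequality $\det f''\le0$. Theorem 4.3 treats nonconvex $C^1$ functions with injective gradient, and keeps the Legendre transform single-valued. The last two results hold on relatively compact subsets of the domain.

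One construction gives all three. We confine a membrane between two obstacles close to $f$. Where the membrane is free it is harmonic, so its gradient graph minimizes area and has no folds. Where it touches an obstacle, its gradient graph is a slightly sheared piece of the graph belonging to $f$.

Section 1 proves two facts about Lagrangian currents, and § 2 describes the construction. Convergence in area is proved in § 3, which also gives a counterexample to it in dimensions $n\ge3$. Section 4 deals with saddle functions and Legendre transforms. Earlier work is discussed in § 5.

## 1. Lagrangian currents.

Let $\Omega\subset\mathbb R^n$ be open. Points of $\Omega\times\mathbb R^n$ are written $(x,p)$, and $\pi(x,p)=x$. For currents we follow [9]. A locally integral current $T$ is carried by a rectifiable set $\Sigma$, on which it has a unit orientation $\vec T$ and a multiplicity at least one. Its mass measure is $\|T\|$. Differentials of Lipschitz functions are understood tangentially; Stokes' formula remains valid for them.

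DEFINITION 1.1. A locally Lipschitz function $f$ on $\Omega$ is a *Monge–Ampère function* if there is a locally integral $n$-current $T$ in $\Omega\times\mathbb R^n$ such that

(i) $\partial T=0$;

(ii) $\sum dp_i\wedge dx_i$ vanishes on almost every tangent plane of $T$;

(iii) $\operatorname{spt}T\cap\pi^{-1}(K)$ is compact for every compact $K\subset\Omega$;

(iv) $T(\varphi\,dx_1\wedge\dots\wedge dx_n)=\int\varphi(x,f'(x))\,dx$ for every test function $\varphi$.

Fu [10] proved that $f$ determines $T$, which we denote by $T_f$. If $f\in W^{2,q}_{\rm loc}$ with $q>n$, then $T_f$ is integration over the graph of $f'$. Changing the sign of $f$, or adding a quadratic polynomial, moves $T_f$ by the obvious affine map.

For the rest of this section, $n=2$ and $T=T_f$. The area formula defines integers $m(x,p)$ by
$$T(\varphi\,dp_1\wedge dp_2)=\int\sum_x m(x,p)\,\varphi(x,p)\,dp. \tag{1.1}$$
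For almost every $p$, the inequality $m(x,p)\ge1$ means that $(x,p)\in\Sigma$ and that $dp_1\wedge dp_2$ is positive on $\vec T$ there.

We first check that $T$, lifted by $z=f(x)$, annihilates the form $dz-p\cdot dx$, as the submanifolds of [8] do.

PROPOSITION 1.2. *The form $\alpha=d(f\circ\pi)-p\cdot dx$ vanishes on $\|T\|$-almost every tangent plane.*

*Proof.* Split $\Sigma$ into $\Sigma_0,\Sigma_1,\Sigma_2$ according to the rank of $\pi$ on the tangent plane. Since $f$ is Lipschitz, $\alpha$ vanishes on vertical tangent vectors, and hence on $\Sigma_0$. By (iv) and the area formula, at almost every point of $\Sigma_2$ the function $f$ is differentiable and $p=f'(x)$. So $\alpha=0$ on $\Sigma_2$.

On $\Sigma_1$, condition (ii) gives $\vec T=(0,\nu)\wedge(w\nu^\perp,\theta)$, with $|\nu|=1$, $w\ne0$ and $\theta\in\mathbb R^2$. Let $a$ be the value of $\alpha$ on the second vector. By (i) and (ii), for every test function $\Psi$,
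$$0=T(d\Psi\wedge\alpha)=\int_{\Sigma_1}a\,\nu\cdot\partial_p\Psi\;d\|T\|. \tag{1.2}$$
Let $\lambda$ be the image under $\pi$ of $\|T\|$ restricted to $\Sigma_1$, and let $\lambda_x$ be the conditional measures on the fibres. By the area formula, $\lambda$ is singular.

We claim that $\pm\nu$ depends only on $x$. For $\psi\in C_c^\infty(\mathbb R^2)$ and $i=1,2$, the formula $\beta\mapsto T(\psi(p)\,dp_i\wedge\beta)$ defines a locally normal 1-current in $\Omega$. Its density with respect to $\lambda$ is
$$\int\psi\,w\,\nu_i\,\nu^\perp\,d\lambda_x .$$
If two normal 1-currents in the plane have linearly independent densities almost everywhere with respect to some measure, that measure is absolutely continuous [7, Cor. 1.12]. Let $\psi$ run through a countable dense family. For $\lambda$-almost every $x$, all the above vectors then lie on one line, and the claim follows.

We may thus take $\nu=\nu(x)$. By (1.2), for almost every $x$ the compactly supported measure $a\lambda_x$ has zero derivative in the direction $\nu(x)$. Hence it is zero. □

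The next result says that the current detects the maxima of $f$, without cancellation.

PROPOSITION 1.3. *Let $K\subset\Omega$ be compact. For almost every $P\in\mathbb R^2$ the following holds: if $f(x)-P\cdot x$ attains its maximum over $K$ at a single point $\bar x$, interior to $K$, then $m(\bar x,P)\ge1$.*

*Proof.* Slice $T$ by $p_1$, so that
$$T(\varphi(p_1)\,dp_1\wedge\beta)=\int\varphi(s)\,\Gamma_s(\beta)\,ds .$$
For almost every $s$, $\Gamma_s$ is a locally integral 1-cycle, and $\alpha=0$ along it by Proposition 1.2. Let $\beta$ be a compactly supported 1-form on $\Omega$, and let $\Phi$ be the primitive of $\varphi$ vanishing at $-\infty$. By (i) and (iv), the left-hand side above equals $-\int\Phi(\partial_1f)\,d\beta$. Hence, for almost every $s$ and all such $\beta$,
$$\Gamma_s(\beta)=-\int_{\{\partial_1f>s\}}d\beta. \tag{1.3}$$
Fix such an $s=P_1$, and write $\Gamma=\Gamma_s$.

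Let $\mathcal G$ be the closed set of pairs $(x,p)$ such that $x$ maximizes $f-p\cdot x$ over $K$. Let $B\subset\operatorname{int}K$ be a closed disc with rational centre and radius. Restrict the measure $|dp_2|$ on $\Gamma$ to $\pi^{-1}(B)\setminus\mathcal G$, and let $\mu_B$ be its image under $p_2$. The density of $\mu_B$ at $P_2$ counts, with multiplicity, the points of $\Gamma$ in $\pi^{-1}(B)\setminus\mathcal G$ where $p_2=P_2$.

For almost every $P_2$, the carrier of $\Gamma$ has finitely many points over $K$ with $p_2=P_2$, the slice of $\Gamma$ there has multiplicities $m(\cdot,P)$, and $P_2$ is a Lebesgue point of all these densities. Fix such a $P_2$, and let $\bar x$ be as in the statement. Choose $B$ containing $\bar x$ in its interior, and containing the projection of no other point of this finite set. Since $(\bar x,P)\in\mathcal G$, the density of $\mu_B$ at $P_2$ is zero.

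Normalize so that $\bar x=0$, $P=0$, $f(0)=0$, and write $t=x_2$, $\eta=p_2$. Then $f<0$ on $B\setminus\{0\}$, $df=\eta\,dt$ along $\Gamma$, and
$$\mu_B([-\sigma,\sigma])=o(\sigma)\quad\text{as }\sigma\to0. \tag{1.4}$$
At points of $\Gamma$ in $\mathcal G$ we have $f(x)-\eta t\ge f(0)$, and so $\eta t\le0$.

Choose $h>0$ with $f<-h$ on $\partial B$. For $N\ge1$, let $R$ be the Lipschitz function equal to $0$ on $(-\infty,-h]$ and to $1$ on $[-he^{-N},0]$, with $R'(k)=1/(N|k|)$ in between. Over $B$ set
$$G=R(f),\qquad H=R\big(f-(\eta t)^+\big),$$
and extend both functions by zero. Stokes' formula gives
$$\int_{\Gamma\cap\{\eta>0\}}dH=-m(0,0). \tag{1.5}$$

The function $(H-G)1_{\{t<0\}}$ is Lipschitz on the support of $\Gamma$. So $dH$ and $dG$ have the same integral over $\Gamma\cap\{t<0\}$. Let $\chi(t)$ decrease smoothly from $1$ to $0$ on a short interval $(-\sigma,0)$. By (1.3),
$$\Gamma(\chi\,dG)=-\Gamma(G\chi'\,dt)=\int\chi'(t)\int(\partial_1G)^+\,dx_1\,dt\le-1,$$
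because $G=1$ near the origin and $G=0$ outside $B$. Letting $\sigma\to0$, we get
$$\int_{\Gamma\cap\{t<0\}}dH\le-1. \tag{1.6}$$

The domains of integration in (1.5) and (1.6) differ only within $\{\eta t\ge0\}$. There $H=R(k)$, with $k=f-\eta t$ and $dk=-t\,d\eta$. The part where $\eta t=0$ contributes nothing. The part where $\eta t>0$ is disjoint from $\mathcal G$, and on it $|k|\ge|\eta t|$. So the two integrals differ by at most
$$\frac1N\int\min\big(|\eta|^{-1},\,Ce^N\big)\,d\mu_B(\eta),$$
with $C$ independent of $N$. By (1.4) this tends to zero as $N\to\infty$. Hence $m(0,0)\ge1$. □

## 2. The obstacle problem.

Let $f$ be continuous on $\Omega\subset\mathbb R^2$. Let $V\Subset\Omega$ be open with smooth boundary, and let $K\subset\Omega$ be a compact neighborhood of $\overline V$. Set
$$f^\varepsilon(y)=\max_{x\in K}\Big\{f(x)-\frac{|x-y|^2}{2\varepsilon}\Big\},\qquad f_\varepsilon=-(-f)^\varepsilon. \tag{2.1}$$
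Both functions converge to $f$ uniformly on $\overline V$, and $f^\varepsilon+|y|^2/2\varepsilon$ is convex. Choose $\delta=\delta(\varepsilon)\to0$ so that
$$\psi^-=f^\varepsilon+\tfrac\varepsilon2|y|^2-\delta\ <\ \psi^+=f_\varepsilon-\tfrac\varepsilon2|y|^2+\delta\quad\text{on }\overline V .$$

Let $u_\varepsilon$ minimize $\int_V|u'|^2$ subject to $\psi^-\le u\le\psi^+$, with boundary values $(\psi^-+\psi^+)/2$. The solution of this problem is continuous, superharmonic where $u_\varepsilon<\psi^+$, and subharmonic where $u_\varepsilon>\psi^-$ [22]. Denote the contact sets by
$$C^\pm=\{y\in V\mid u_\varepsilon(y)=\psi^\pm(y)\}.$$
Replacing $f$ by $-f$ changes the sign of $u_\varepsilon$ and exchanges $C^-$ with $C^+$. It is therefore enough to describe $C^-$.

PROPOSITION 2.1. *The following hold for small $\varepsilon$.*

(a) *The function $u_\varepsilon$ belongs to $W^{2,q}_{\rm loc}(V)$ for all $q<\infty$, and is harmonic outside $C^-\cup C^+$. It converges uniformly to $f$ as $\varepsilon\to0$.*

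(b) *For $y\in C^-$, the maximum in (2.1) is attained at a single point $x=x(y)$, interior to $K$, and $x(y)-y\to0$ uniformly. With $p=p(y)=(x-y)/\varepsilon$, we have $u_\varepsilon'(y)=p+\varepsilon y$ and*
$$f(\tilde x)\le f(x)+p\cdot(\tilde x-x)+|\tilde x-x|^2/2\varepsilon\qquad\forall\tilde x\in K. \tag{2.2}$$

(c) *At almost every $y\in C^-$, $f^\varepsilon$ has a second-order expansion with Hessian $A$, and*
$$dp=A\,dy,\qquad dx=(I+\varepsilon A)\,dy,\qquad u_\varepsilon''=A+\varepsilon I, \tag{2.3}$$
$$I+\varepsilon A\ge0,\qquad\operatorname{tr}A\le-2\varepsilon. \tag{2.4}$$

(d) *If $f$ is locally Lipschitz, then as $\varepsilon\to0$ the $u_\varepsilon'$ are locally bounded in terms of the local Lipschitz constants of $f$. If $f$ is $C^1$, then $u_\varepsilon'\to f'$ locally uniformly.*

*Proof.* Write $u=u_\varepsilon$. Outside $C^+$, the function $u+|y|^2/2\varepsilon$ has the local sub-mean-value property. This is clear where $u$ is harmonic, and at points of $C^-$ it is touched from below by a convex function. Hence $-2/\varepsilon\le\Delta u\le0$ outside $C^+$. By symmetry, $0\le\Delta u\le2/\varepsilon$ outside $C^-$. The Calderón–Zygmund estimates give (a).

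At a point of $C^-$, the semiconvex function $\psi^-$ is touched from above by the $C^1$ function $u$, and so is differentiable. Every maximizer $x$ in (2.1) then satisfies $(x-y)/\varepsilon=(f^\varepsilon)'(y)$, and also $|x-y|^2\le4\varepsilon\max_K|f|$. Inequality (2.2) restates maximality. This proves (b).

By Alexandrov's theorem, $f^\varepsilon$ is twice differentiable almost everywhere. Since $u'=(\psi^-)'$ on $C^-$, the derivatives of these maps agree almost everywhere on $C^-$. Together with $\Delta u\le0$, this gives (c).

For (d), take a disc $B\Subset V$ with centre $y_0$ and radius $\varrho$, an affine function $\ell$, and a standard cutoff $\zeta$ for $B$. For a suitable absolute constant $c$, the function
$$\zeta^2|u'-\ell'|^2+c^2\varrho^{-2}(u-\ell)^2$$
is subharmonic where $u$ is harmonic. Therefore
$$|u'(y_0)-\ell'|\le\sup_{B\cap(C^-\cup C^+)}|u'-\ell'|+c\varrho^{-1}\sup_B|u-\ell| .$$
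By (2.2), $|p(y)|$ is at most the Lipschitz constant of $f$ near $x(y)$, and $p(y)=f'(x(y))$ if $f$ is $C^1$. Taking $\ell=f(y_0)$ gives the first assertion. For the second, take for $\ell$ the tangent to $f$ at $y_0$, and let first $\varepsilon$ and then $\varrho$ tend to zero. □

## 3. Approximation in area.

We now state the main result.

THEOREM 3.1. *Let $f$ be a Monge–Ampère function on an open set $\Omega\subset\mathbb R^2$. There are functions $f_k\in C^\infty(\Omega)$, with locally uniformly bounded gradients, such that $f_k\to f$ locally uniformly and*
$$T_{f_k}\to T_f,\qquad\|T_{f_k}\|\to\|T_f\| \tag{3.1}$$
*weakly in $\Omega\times\mathbb R^2$.*

*Proof.* The form
$$\Theta=dx_1\wedge dx_2-dp_1\wedge dp_2$$
is a Kähler form. By Wirtinger's inequality, the *excess* $e(\xi)=|\xi|-\Theta(\xi)$ of a simple 2-vector $\xi$ is nonnegative. For the graph of a symmetric matrix $M$, oriented by $x$, the excess per unit area of the base is
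$$\sqrt{(1-\det M)^2+(\operatorname{tr}M)^2}-(1-\det M).$$
It vanishes when $\operatorname{tr}M=0$. For a current $S$ and a function $\varphi\ge0$, set
$$E(S,\varphi)=\int\varphi\,e(\vec S)\,d\|S\|=\|S\|(\varphi)-S(\varphi\Theta).$$

Let $T=T_f$, with carrier $\Sigma$. Take $V$ and $u_\varepsilon$ as in § 2, and let $T_\varepsilon=T_{u_\varepsilon}$. We claim that, for nonnegative $\varphi\in C_c(V\times\mathbb R^2)$,
$$\limsup_{\varepsilon\to0}E(T_\varepsilon,\varphi)\le E(T,\varphi). \tag{3.2}$$
Only the contact sets contribute to the left-hand side.

Let $\Lambda^-$ be the image of $C^-$ under the injective map $y\mapsto(x(y),p(y))$. The point $x(y)$ is the unique maximizer over $K$ of
$$f(x)-|x|^2/2\varepsilon-P\cdot x,\qquad P=-y/\varepsilon .$$
Apply Proposition 1.3 to $f-|x|^2/2\varepsilon$. Its current is the image of $T$ under $(x,p)\mapsto(x,p-x/\varepsilon)$, and $dP_1\wedge dP_2=\varepsilon^{-2}dy_1\wedge dy_2$. Hence, for almost every $y\in C^-$, the point $(x(y),p(y))$ lies in $\Sigma$, and $dy_1\wedge dy_2$ is positive on $\vec T$ there.

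Two rectifiable sets have the same tangent planes almost everywhere on their intersection. Thus, up to a null set, $\Lambda^-$ is a subset of $\Sigma$, and its orientation by $y$ is that of $T$.

The graph of $u_\varepsilon'$ over $C^-$ is the image of $\Lambda^-$ under
$$(x,p)\mapsto\big(x-\varepsilon p,\ p+\varepsilon(x-\varepsilon p)\big).$$
This linear map is within $O(\varepsilon)$ of the identity, and $T$ has finite mass and compact support over $K$. So the contribution of $C^-$ to $E(T_\varepsilon,\varphi)$ is at most
$$\int_{\Lambda^-}\varphi\,e(\vec T)\,d\|T\|+o(1).$$
The same holds for $C^+$ and the corresponding set $\Lambda^+\subset\Sigma$.

To prove (3.2) it remains to see that $\Lambda^-\cap\Lambda^+$ is null. At its points, (2.2) and its counterpart give
$$|f(\tilde x)-f(x)-p\cdot(\tilde x-x)|\le|\tilde x-x|^2/2\varepsilon\qquad\forall\tilde x\in K .$$
Consequently $p$ is a locally Lipschitz function of $x$ on this set, and almost every tangent plane to it is a graph $dp=M\,dx$. By (2.3) and (2.4), $I+\varepsilon A$ is then positive definite, and
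$$M=A(I+\varepsilon A)^{-1}\le A .$$
So $\operatorname{tr}M<0$. The symmetric argument gives $\operatorname{tr}M>0$. The intersection is therefore null, and (3.2) is proved.

For $\zeta\in C_c^\infty(V)$, integration by parts gives
$$\Big|\int\zeta\det u_\varepsilon''\Big|\le C\int|\zeta''|\,|u_\varepsilon'|^2. \tag{3.3}$$
By (3.2), (3.3) and Proposition 2.1(d), the $T_\varepsilon$ have bounded masses and supports over compact subsets of $V$. In particular $u_\varepsilon'$ is bounded in $BV_{\rm loc}$, and converges to $f'$ in $L^1_{\rm loc}$. By the Federer–Fleming compactness theorem, every limit of the $T_\varepsilon$ satisfies Definition 1.1 on $V$. Fu's uniqueness theorem gives $T_\varepsilon\to T$.

It follows that $T_\varepsilon(\varphi\Theta)\to T(\varphi\Theta)$, so (3.2) yields $\limsup\|T_\varepsilon\|(\varphi)\le\|T\|(\varphi)$. The opposite inequality is the lower semicontinuity of mass.

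Finally, the mollifications of $u_\varepsilon$ converge to it in $C^1_{\rm loc}\cap W^{2,2}_{\rm loc}$, and hence in the sense of (3.1). Exhaust $\Omega$ by sets $V$, cut off near $\partial V$, and take a diagonal sequence. □

COROLLARY 3.2. *A function on $\Omega\subset\mathbb R^2$ is Monge–Ampère if and only if it is a locally uniform limit of smooth functions $f_k$ such that, for every compact $K\subset\Omega$,*
$$\sup_k\Big(\max_K|f_k'|+\int_K\big(|f_k''|+|\det f_k''|\big)\,dx\Big)<\infty .$$
*The sequence can be chosen so that*
$$\int F(x,p,\vec T_{f_k})\,d\|T_{f_k}\|\to\int F(x,p,\vec T_f)\,d\|T_f\| \tag{3.4}$$
*for every continuous $F$ with compact support in $(x,p)$.*

*Proof.* Sufficiency is Fu's observation, and follows from the compactness theorem as above. Necessity follows from Theorem 3.1. The passage from (3.1) to (3.4) is Reshetnyak's continuity theorem [3, Thm. 2.39]. □

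In particular, for $\zeta\in C_c(\Omega)$,
$$\int\sum_{f_k'(x)=p}\zeta(x)\,dp\to\int\sum_x|m(x,p)|\,\zeta(x)\,dp .$$
On average over $p$, the transforms $\mathscr Lf_k$ have, in the limit, no more branches than $T_f$ requires. This is special to low dimensions.

PROPOSITION 3.3. *For $n\ge3$, the function*
$$f(x)=\frac{x_1x_2x_3}{x_1^2+x_2^2+x_3^2},$$
*extended by continuity, is Monge–Ampère on $\mathbb R^n$. No sequence of smooth functions converges to it with the properties listed in Theorem 3.1.*

*Proof.* Let $n=3$. The graph of $f'$ over $x\ne0$ has finite area over bounded sets, since $f''=O(|x|^{-1})$ and $\det f''=0$. Its boundary is the image of the unit sphere under $\omega\mapsto(0,f'(\omega))$. This current is zero, because $f'$ is even and the antipodal map reverses the orientation of the sphere. So the graph defines $T_f$.

Suppose that a sequence $f_k$ as in Theorem 3.1 exists. By Reshetnyak's theorem, $\det f_k''\to0$ in $L^1_{\rm loc}$.

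Let $p\in Q=(0,\frac1{10})^3$, and put $g=f-p\cdot x$ and $g_k=f_k-p\cdot x$. Take $\delta<\frac1{120}$, and $k$ so large that $|f_k-f|<\delta$ on the closed ball $B_2$. At the points
$$a=-\tfrac12(1,1,1),\qquad b=\tfrac12(-1,1,1)$$
we have $g\le-\frac1{60}$, so both lie in $\{g_k\le-\delta\}$. They are in different components of this set within $B_2$, since $g\ge0$ on the boundary of the negative octant. On the other hand, they are joined through the origin in $\{g_k\le\delta\}$.

Fix $\varrho\in[1,2]$. By the deformation lemma on the ball $B_\varrho$, either $g_k$ has a critical point in $B_\varrho$, or its restriction to $\partial B_\varrho$ has a critical value in $[-\delta,\delta]$. In the second case
$$p=\nabla\gamma(\omega)+(\gamma(\omega)-s)\,\omega,\qquad \gamma(\omega)=f_k(\varrho\omega)/\varrho,$$
for some $\omega\in S^2$ and $|s|\le\delta$, where $\nabla$ is the spherical gradient. The Jacobian of this map of $(\omega,s)$ is $|\det(\nabla^2\gamma+(\gamma-s)I)|$. It is at most a constant times the area element of the graph of $f_k'$ at $\varrho\omega$. Integrating over $\varrho$, we obtain
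$$|Q|\le\int_{B_2}|\det f_k''|\,dx+C\delta .$$
This is impossible for small $\delta$ and large $k$.For $n>3$, the current $T_f$ is the product of the preceding one with $\mathbb R^{n-3}\times\{0\}$. Apply the argument to the Hessian in the first three variables, and integrate the last inequality over a unit cube in the others. □

## 4. Saddle functions and single-valued transforms.

We return to $\Omega\subset\mathbb R^2$. This section does not use currents.

DEFINITION 4.1. A continuous function $f$ on $\Omega$ is a *saddle function* if, for every affine $\ell$ and every open $U\Subset\Omega$, the maximum and the minimum of $f-\ell$ over $\overline U$ are attained on $\partial U$.

For $C^2$ functions this means $\det f''\le0$. Locally uniform limits of saddle functions are saddle functions. Conversely, we have the following.

THEOREM 4.2. *Let $f$ be a saddle function, and let $U\Subset\Omega$ be open. There are functions $f_k$, smooth near $\overline U$, with $\det f_k''\le0$, which converge to $f$ uniformly on $\overline U$. If $f$ is $C^1$, the convergence can be taken in $C^1(\overline U)$. If $f\in C^1\cap W^{2,q}_{\rm loc}$ with $1\le q<\infty$, it can also be taken in $W^{2,q}(U)$.*

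Suppose now that $\Omega$ is connected, $f$ is $C^1$, and $f'$ is injective. Then $\mathscr Lf$ is a single-valued function on the open set $f'(\Omega)$. By Ball's theorem [4], a $C^1$ function on a disc, with injective gradient and one locally supporting plane from below, is strictly convex. So $f$ is locally convex throughout $\Omega$, or locally concave throughout $\Omega$, or a saddle function. We treat the last case.

THEOREM 4.3. *Let $\Omega$ be connected, and let $f$ be a $C^1$ saddle function with $f'$ injective. The sequence of Theorem 4.2 can be chosen so that, in addition:*

(a) *$\det f_k''<0$ and $f_k'$ is injective on a neighborhood of $\overline U$;*

(b) *the Legendre transforms $\mathscr Lf_k$, taken on this neighborhood, are smooth functions near $f'(\overline U)$, and converge to $\mathscr Lf$ in $C^1(f'(\overline U))$;*

(c) *if $\mathscr Lf\in W^{2,r}_{\rm loc}(f'(\Omega))$ with $1\le r<\infty$, then $\mathscr Lf_k\to\mathscr Lf$ in $W^{2,r}(f'(U))$.*

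We need three lemmas. For a symmetric matrix $M$, let $\rho(M)\ge0$ be the difference of its eigenvalues. This is a seminorm, and
$$\rho(M)^2=(\operatorname{tr}M)^2-4\det M .$$
Fix smoothly bounded open sets with $U\Subset D\Subset V\Subset\Omega$, taking $D$ connected if $\Omega$ is.

LEMMA 4.4. *Let $f$ be a saddle function, let $\varepsilon$ be small, and put $\kappa=1-\varepsilon^2/2$. The eigenvalues of the matrix $A$ in (2.3) satisfy $a_1<0\le a_2$. There are functions $v_\sigma\in C^\infty(D)$ with uniformly bounded Laplacians such that*
$$|\Delta v_\sigma|\le\kappa\big(\rho(v_\sigma'')-\varepsilon/2\big)^+, \tag{4.1}$$
*and $v_\sigma\to u_\varepsilon$ in $W^{2,q}_{\rm loc}(D)$ as $\sigma\to0$, for all $q<\infty$.*

*Proof.* Let $x=x(y)$. For small $z$,
$$f(x+z)\le f^\varepsilon(y+z)+|x-y|^2/2\varepsilon,$$
with equality at $z=0$. If $A$ were negative definite, $f$ minus an affine function would have a strict local maximum. So $a_2\ge0$, and $a_1<0$ by (2.4).

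Write $u=u_\varepsilon$ and $h=\Delta u$. On $C^-$ we have $\rho(u'')\le2/\varepsilon$ and $|h|=\rho(u'')-2(a_2+\varepsilon)$. Treating $C^+$ likewise, we find that almost everywhere in $V$
$$|h|\le\kappa(\rho(u'')-\varepsilon)^+. \tag{4.2}$$

Let $\tau(s,t)$ be the point of $[-\kappa(t-\varepsilon)^+,\kappa(t-\varepsilon)^+]$ nearest to $s$. Let $\tau_\sigma,h_\sigma,u_\sigma$ be the mollifications of $\tau,h,u$ at a small radius $\sigma\le\varepsilon/2$. Consider the problem
$$\Delta v=\tau_\sigma\big(h_\sigma(y),\rho(v'')\big)\ \text{ in }D,\qquad v=u_\sigma\ \text{ on }\partial D. \tag{4.3}$$
The equation is smooth, because $\tau_\sigma$ vanishes for $t\le\varepsilon/2$. It has bounded first derivatives, and is uniformly elliptic with constants $1\pm\kappa$. In two variables such a problem has a classical solution, by Nirenberg's theorem [13, § 17.3]. This solution $v_\sigma$ is smooth in $D$, satisfies (4.1), and has $|\Delta v_\sigma|\le|h_\sigma|+\sigma$.

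By (4.2), $h=\tau(h,\rho(u''))$. So $w=v_\sigma-u$ satisfies
$$|\Delta w|\le\kappa\rho(w'')+|h_\sigma-h|+2\sigma. \tag{4.4}$$
The Alexandrov–Bakelman–Pucci estimate gives $w\to0$ uniformly. Since $\Delta w$ is bounded, $w$ is bounded in every $W^{2,q}_{\rm loc}$, and so $w'\to0$ locally uniformly.

For a cutoff $\zeta$, we have $\|\rho((\zeta w)'')\|_2=\|\Delta(\zeta w)\|_2$. Hence (4.4) gives $(1-\kappa)\|\Delta(\zeta w)\|_2\to0$. This proves convergence in $W^{2,2}_{\rm loc}$, and interpolation gives the other exponents. □

LEMMA 4.5. *Let $g$ be a continuous $W^{1,1}_{\rm loc}$ map from a planar open set to $\mathbb R^2$. Let $X$ and $Y=g\circ X$ be defined on a measurable subset of $\mathbb R^2$, and approximately differentiable almost everywhere. Then $\ker X'\subset\ker Y'$ at almost every point where $X'$ has rank one.*

*Proof.* Suppose not. Then there are indices $i,j$ and a set of positive measure on which $X'$ has rank one and $dX_i\wedge dY_j\ne0$. After shrinking the set, we may assume that $X$ and $Y$ agree there with $C^1$ maps for which $(X_i,Y_j)$ are coordinates.

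By Fubini's theorem, for a set of values $t$ of positive measure, $Y_j$ covers a set of positive length on the part where $X_i=t$. On that part $X$ has zero tangential derivative, so it covers a null subset of the line $x_i=t$. This contradicts the absolute continuity of $g_j$ on almost every such line. □

Call $\Phi$ a *gauge for $q$* if $q>1$ and $\Phi(t)=t^q$, or if $q=1$ and $\Phi$ is increasing, strictly convex and superlinear on $[0,\infty)$ with $\Phi(0)=0$. By the theorem of de la Vallée Poussin, every $L^q$ function on a compact set has finite $\Phi$-integral for some gauge.

LEMMA 4.6. *Let $w_k$ be smooth functions with $\det w_k''\le0$, converging in $C^1_{\rm loc}$ to $w\in W^{2,q}_{\rm loc}$. Suppose that, for some gauge $\Phi$ for $q$ and all nonnegative $\varphi\in C_c$,*
$$\limsup\int\varphi\,\Phi(|\Delta w_k|)\le\int\varphi\,\Phi(|\Delta w|)<\infty .$$
*Then $w_k\to w$ in $W^{2,q}_{\rm loc}$.*

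*Proof.* The Laplacians converge weakly in $L^q_{\rm loc}$. Weak convergence together with convergence of a strictly convex integral implies strong convergence [23]. For $q>1$, the Calderón–Zygmund inequality concludes the proof.

For $q=1$, its weak-type version gives $w_k''\to w''$ locally in measure. Moreover,
$$|w_k''|^2=(\Delta w_k)^2+2|\det w_k''| .$$
The determinants have one sign, so they are locally bounded in $L^1$, as in (3.3). Hence the $w_k''$ are locally equi-integrable, and they converge in $L^1_{\rm loc}$. □

*Proof of Theorem 4.2.* Take $\varepsilon_k\to0$, and let $f_k$ be the function $v_\sigma$ of Lemma 4.4 for $\varepsilon=\varepsilon_k$ and $\sigma=\sigma_k$ sufficiently small. The first two assertions follow from (4.1) and Proposition 2.1.

Let $f\in C^1\cap W^{2,q}_{\rm loc}$, and choose a gauge $\Phi$ for $q$ with $\Phi(|\Delta f|)\in L^1(K)$. On $C^-$ we have $p(y)=f'(x(y))$ and $y=x-\varepsilon f'(x)$, so $y\mapsto x(y)$ is injective.

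The matrix $I+\varepsilon A$ is nonzero, and its kernel meets that of $A$ only in zero. By Lemma 4.5 with $g=f'$, we get $J=\det(I+\varepsilon A)>0$ almost everywhere on $C^-$. The chain rule therefore applies almost everywhere, and gives
$$f''(x(y))=A(I+\varepsilon A)^{-1}.$$
Now $J\le1$ by (2.4), and $\det A\le0$ by Lemma 4.4. Thus
$$J\,\Delta f(x(y))=\operatorname{tr}A+2\varepsilon\det A<\Delta u_\varepsilon(y)\le0 .$$
By convexity, $\Phi(|\Delta u_\varepsilon(y)|)\le J\,\Phi(|\Delta f(x(y))|)$. Changing variables, we obtain for nonnegative $\varphi\in C_c(D)$
$$\int_{C^-}\varphi\,\Phi(|\Delta u_\varepsilon|)\,dy\le\int_{\{\Delta f<0\}}\varphi\,\Phi(|\Delta f|)\,dx+o(1). \tag{4.5}$$

The same inequality holds with $C^+$ and $\{\Delta f>0\}$, and $\Delta u_\varepsilon=0$ elsewhere. For fixed $\varepsilon$, we have $\Phi(|\Delta v_\sigma|)\to\Phi(|\Delta u_\varepsilon|)$ in $L^1(D)$. So, for $\sigma_k$ small enough, Lemma 4.6 applies to $f_k$. □

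*Proof of Theorem 4.3.* Keep the same sequence, and choose open sets $U\Subset W\Subset D'\Subset D$. Since $f'$ is injective, it has degree $\pm1$ on $D'$ over each point of $f'(D')$. As $f_k'\to f'$ uniformly on $\overline{D'}$, for large $k$ the map $f_k'$ has degree $\pm1$ over a fixed neighborhood of $f'(\overline W)$. In particular, $f_k$ is not affine.

By (4.1), $\det f_k''<0$ wherever $f_k''\ne0$. By (4.1) again, $f_k$ is harmonic near every zero of $f_k''$. Since $D$ is connected, these zeros are isolated, and at each of them the antiholomorphic map $f_k'$ has local degree at most $-2$. All local degrees are thus negative. So each point near $f'(\overline W)$ has exactly one preimage in $D'$, and this preimage is a regular point. This proves (a) on $W$.

The inverse maps $(\mathscr Lf_k)'=(f_k')^{-1}$ converge locally uniformly on $f'(W)$ to $(f')^{-1}$. This gives (b), and shows that $(\mathscr Lf)'=(f')^{-1}$.

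For (c), choose a gauge $\Phi$ for $r$ with $\Phi(|\Delta\mathscr Lf|)\in L^1(f'(K))$. For $\det M<0$ put
$$\mathcal E(M)=\Phi(|\operatorname{tr}M^{-1}|)\,|\det M|,$$
and let $\mathcal E(0)=0$. For $\varphi\in C_c(f'(W))$ and large $k$,
$$\int\varphi\,\Phi(|\Delta\mathscr Lf_k|)\,dp=\int_W\varphi(f_k')\,\mathcal E(f_k'')\,dy. \tag{4.6}$$
For fixed $\varepsilon$, consider the closed set of matrices satisfying (4.1). On it $\mathcal E$ is continuous, and bounded by a multiple of $|\operatorname{tr}M|$. So, if $\sigma_k$ is small enough, we may replace $f_k$ by $u_{\varepsilon_k}$ on the right of (4.6), with an error tending to zero.

On $C^-$ we have $x(y)=(\mathscr Lf)'(p(y))$, so $y\mapsto p(y)$ is injective. Lemma 4.5 with $g=(\mathscr Lf)'$ shows that $A$ is invertible almost everywhere. The chain rule then gives
$$(\mathscr Lf)''(p(y))=A^{-1}+\varepsilon I .$$
Put $M=u_\varepsilon''=A+\varepsilon I$. Its eigenvalues satisfy $0<a_2<a_2+\varepsilon\le|a_1+\varepsilon|<|a_1|$. Hence
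$$|\operatorname{tr}M|\le|\operatorname{tr}A|,\qquad 0\le\operatorname{tr}M^{-1}\le\operatorname{tr}A^{-1}<\Delta\mathscr Lf(p(y)).$$
Now $\mathcal E(M)=|\operatorname{tr}M|\,\Phi(t)/t$ with $t=|\operatorname{tr}M^{-1}|$, and $\Phi(t)/t$ is increasing. Therefore
$$\mathcal E(M)\le\mathcal E(A)\le\Phi\big(|\Delta\mathscr Lf(p(y))|\big)\,|\det A| .$$
Changing variables, we get for $\varphi\ge0$
$$\int_{C^-}\varphi(u_\varepsilon')\,\mathcal E(u_\varepsilon'')\,dy\le\int_{\{\Delta\mathscr Lf>0\}}\varphi\,\Phi(|\Delta\mathscr Lf|)\,dp+o(1).$$
The same holds with $C^+$ and $\{\Delta\mathscr Lf<0\}$, and $\mathcal E(u_\varepsilon'')=0$ elsewhere. Lemma 4.6, applied to $\mathscr Lf_k$, proves (c). □

## 5. Comments.

Monge–Ampère functions were introduced by Fu [10], who proved the uniqueness of $T_f$. He observed that limits of smooth functions with locally bounded integrals of the Hessian minors belong to the class. Such limits are called strongly approximable; for the question whether they exhaust the class, see [10], [11]. Pokorný and Rataj [20] proved strong approximability for differences of convex functions, in every dimension.

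Jerrard [17] studied Monge–Ampère functions which need not be Lipschitz. Theorem 3.1 concerns Fu's original class only. Proposition 3.3 rules out convergence of area for $n\ge3$, but makes no claim about approximation with merely bounded area.

For graphs of general vector-valued maps, currents of finite mass need not be approximable in area [12]. The Lagrangian condition enters our proof twice. It gives Proposition 1.3, and it makes $\Theta$ calibrate the gradient graphs of harmonic functions. The latter fact is the two-dimensional case of the special Lagrangian calibration of Harvey and Lawson [14].

Slicing Lagrangian currents by a coordinate is a technique of [10] and [17], and Proposition 1.2 is close in spirit to Fu's uniqueness proof. The result of De Philippis and Rindler [7] used there goes back, in the plane, to Alberti's rank-one theorem [1].

The approximation of nonsmooth surfaces with control on their positive curvature was studied by Pogorelov, Burago and Shefel'; see [5]. In particular, Shefel' approximated saddle graphs by polyhedral saddle graphs, an argument presented in [2]. We know of no earlier proof of the smooth approximation in Theorem 4.2.

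Theorem 4.3 is a version for gradients of the Ball–Evans problem. Planar Sobolev homeomorphisms were approximated by diffeomorphisms by Iwaniec, Kovalev and Onninen [16] for exponents above one, and by Hencl and Pratelli [15] for exponent one; see also [6]. Pratelli [21] approximated a map and its inverse simultaneously in $W^{1,1}$. These constructions do not preserve the property of being a gradient. Theorem 4.3 does, and allows any pair of finite exponents for the map and its inverse. Unlike those results, it is confined to relatively compact subsets.

Harmonic replacement is a central tool of [16], and the passage from injectivity to nondegeneracy is Lewy's argument [19]. For the convolutions (2.1), see [18]. The bound on $\Delta u_\varepsilon$ is a case of the Lewy–Stampacchia inequality [22].
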